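\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\W}{\mathsf W}
\newcommand{\D}{\mathsf D}
\newcommand{\Hl}{\underline H}
\newcommand{\Hu}{\overline H}
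\newcommand{\med}{\operatorname{med}}
\newcommand{\restr}[2]{#1\!\restriction_{#2}}

\title{Multi-Regime Risk Summaries under Convex Loss:\\
Exact Stability Conditions and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider summaries of a loss distribution by \(k\) cells and one level per
cell, fitted under a convex residual loss.  The optimized cost, as a function
of the cell boundaries, is called the profile.  Nistor and Popescu proved that
the relaxed two-regime profile of a scalar law epi-converges under
\(\psi\)-weak convergence.  We prove epi-convergence for every \(k\), under a
weaker tail condition that is also necessary.  For vector losses and
polyhedral cells, we show that the corresponding theorem holds if and only if
the residual loss is a function of a positive definite quadratic form.  We then
bound the Hausdorff distance between the epigraphs of two profiles.  For
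quadratic loss and bounded support, its optimal H\"older exponent in the
\(p\)-Wasserstein distance is \(p/(p+1)\) on the line, \(2p/(3p+1)\) for two
regimes in higher dimension, and \(1/2\) for three or more regimes in higher
dimension.  The constants depend neither on \(k\) nor on the dimension, and
the boundaries may carry mass.
\end{abstract}

\section{Introduction}\label{sec:intro}

A risk report often sorts losses into a few severity classes and quotes one
typical value for each class.  The law behind the report is known only
approximately, through a sample, a grid, or a list of scenarios.  One would
therefore like the comparison between competing class boundaries to survive a
small change in the law.  This is delicate when a boundary carries mass,
because an arbitrarily small displacement can then move a fixed amount of
probability to another class.

Let \(X\) have law \(\mu\) on \(\R^d\), and let \(G\) be a convex residual
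loss.  A partition \(A_1,\ldots,A_k\) has the optimized cost
\begin{equation}\label{eq:intro}
 \inf_{a_1,\ldots,a_k\in\R^d}\ \sum_{j=1}^k
 \E\bigl[G(X-a_j)\1_{\{X\in A_j\}}\bigr].
\end{equation}
On the line the cells are intervals between \(k-1\) cutoffs.  In higher
dimension they are two halfspaces or, more generally, the cells of a power
diagram \cite{Aurenhammer}.  Viewed as a function of the boundary parameter,
\eqref{eq:intro} is the \emph{profile} of \(\mu\).  The \emph{relaxed} profile
allocates boundary mass in the cheapest way.

Our starting point is the main theorem of Nistor and Popescu
\cite[Theorem~4.11]{NP}.  For \(d=1\) and \(k=2\), it states that the relaxed
profiles epi-converge whenever the laws converge weakly and the moments of
\(\psi(x)=1+G((1+\eta)x)\) converge to a finite limiting moment, for some
\(\eta>0\).  Their Section~8 notes that several cutoffs are not covered and that
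no rate is obtained.  Two companion papers \cite{NPlogconcave,NPonecut} study
halfspace cuts of a fixed vector law under quadratic loss, and the first shows
by example that other losses can have curved optimal boundaries.

When the variable is the list of levels, stability is a classical subject.
Consistency, \(\Gamma\)-convergence, and Wasserstein estimates for optimal
codebooks can be found in \cite{Pollard,AbayaWise,GrafLuschgy,Thorpe,LiuPages}.
There the integrand \(\min_jG(x-a_j)\) is continuous.  A profile also evaluates
boundaries that are not optimal, and its integrand jumps across them.  General
sufficient conditions for epi-convergence of expectations are given in
\cite{FKR}, and Tian and Royset \cite{TianRoyset} obtain quantitative results
for discontinuous integrands by modifying the approximating problems.  Here the
profile itself is left unchanged.

We strengthen the theorem of \cite{NP} in three ways.  First,
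Theorem~\ref{thm:scalar} allows any number of cutoffs, which may collide at an
atom or escape to infinity.  It identifies exactly which weakly convergent
sequences have profiles epi-converging to the relaxed profile of the limit.
Second, Theorem~\ref{thm:vector} determines the losses for which stability
extends to dimension \(d\ge2\).  They are the increasing functions of a
positive definite quadratic form.  For every other convex loss, stability fails
along laws with five atoms, however boundary mass is allocated.  Third,
Theorems~\ref{thm:scalar-rate} and~\ref{thm:vector-rate} give nonasymptotic
bounds with optimal exponents.  For quadratic loss, bounded support, and the
\(2\)-Wasserstein distance, the exponent is \(2/3\) on the line, \(4/7\) for a
halfspace cut, and \(1/2\) for three or more polyhedral cells.

The positive results come from moving each boundary slightly in a direction
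that lowers the cost.  For the rates and the vector theorem this move is a
partial Lloyd step \cite{Lloyd}.  Its vector form, which adds a small multiple
of the loss to the scores defining the cells, is known in structured prediction
as loss-adjusted inference \cite{MHK}.  The exponent \(2p/(3p+1)\) also uses
the gain from refitting the levels after mass has crossed a boundary.  This
effect is known to limit the mass near an optimal \(k\)-means boundary
\cite[Proposition~4]{Levrard}.  Our characterization of stable losses rests on
a version, for general convex functions, of the classical fact that a norm with
flat bisectors is Euclidean; see \cite{Day}, and \cite{HeMartiniWu} for gauges.

Section~\ref{sec:framework} sets up the profiles.
Section~\ref{sec:stability} contains the two characterizations, and
Section~\ref{sec:rates} the rates.  Section~\ref{sec:discussion} discusses
their scope.  The longer proofs are in the appendix.

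\section{Mathematical framework}\label{sec:framework}

\subsection{Notation and one-regime costs}

We write \(|\cdot|\) for the Euclidean norm, \(\mu_n\Rightarrow\mu\) for weak
convergence of probability laws, and \(\W_p\), \(1\le p\le\infty\), for the
Wasserstein distances.  The number of regimes is an integer \(k\ge2\).

\begin{assumption}\label{ass:G}
The loss \(G:\R^d\to[0,\infty)\) is convex and vanishes exactly at the origin.
\end{assumption}

Such a function is continuous, coercive, and strictly increasing along rays
from the origin.  For \(d=1\) this is the standing assumption of \cite{NP}.
For a finite measure \(\nu\), put
\[
 \cV(\nu):=\inf_{m\in\R^d}\int G(x-m)\,\nu(dx)\in[0,\infty].
\]
On the line, convexity makes \(x\mapsto G(x-a)-G(x-b)\) nondecreasing whenever
\(a\le b\).

\subsection{Boundaries and profiles}

For \(d=1\), the boundary space is
\[
 \Delta_k:=\{c\in\Rbar^{\,k-1}:c_1\le\cdots\le c_{k-1}\},\qquad
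 C_j(c):=\{x\in\R:c_{j-1}\le x\le c_j\},
\]
where \(\Rbar=[-\infty,+\infty]\), \(c_0=-\infty\), and \(c_k=+\infty\).

For \(d\ge2\), a boundary is a tuple \(\theta=(\theta_1,\ldots,\theta_k)\) of
affine functions, taken modulo addition of a common affine function, and
\[
 C_j(\theta):=\{x\in\R^d:\theta_j(x)=\min_i\theta_i(x)\}.
\]
For \(h(x)=\langle w,x\rangle+w_0\), let \(\|h\|=(|w|^2+w_0^2)^{1/2}\), and put
\(\|\theta\|=\max_{i,j}\|\theta_i-\theta_j\|\).  Positive multiples of
\(\theta\) have the same cells, so we take the sphere
\(\Theta_k=\{\|\theta\|=1\}\) as boundary space.  If \(\theta\in\Theta_k\) and
\(\|\theta'-\theta\|<1\), the normalization \(\theta'/\|\theta'\|\) lies within
\(2\|\theta'-\theta\|\) of \(\theta\).  For \(k=2\) the cells are
\(\{h\le0\}\) and \(\{h\ge0\}\), with \(h=\theta_1-\theta_2\).

In statements common to both settings, \(\theta\) denotes a point of either
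boundary space.  Both spaces are compact and metrizable, the cells cover
\(\R^d\), and each set \(\{(x,\theta):x\in C_j(\theta)\}\) is closed.  We call
\(j\) a \emph{label} of \(x\) at \(\theta\) if \(x\in C_j(\theta)\).

\begin{definition}[Profiles]\label{def:profiles}
A Borel partition \((A_1,\ldots,A_k)\) of \(\R^d\), with empty parts allowed, is
admissible at \(\theta\) if \(A_j\subseteq C_j(\theta)\) for all \(j\).  Let
\(\Hl(\mu,\theta)\) and \(\Hu(\mu,\theta)\) be the infimum and the supremum of
\(\sum_j\cV(\restr{\mu}{A_j})\) over admissible partitions.  We call \(\Hl\)
the relaxed profile.  A \emph{profile} is any function \(H(\mu,\theta)\) with
\(\Hl\le H\le\Hu\).
\end{definition}

Every convention for allocating boundary points gives a profile.  For \(d=1\)
and \(k=2\), the function \(\Hl\) is the relaxed profile of \cite{NP}.

For levels \(a=(a_1,\ldots,a_k)\), let \(\Phi^-(x,\theta,a)\) and
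\(\Phi^+(x,\theta,a)\) be the minimum and the maximum of \(G(x-a_j)\) over the
labels \(j\) of \(x\) at \(\theta\).  Interchanging the infima over partitions
and levels gives the first of the relations
\begin{equation}\label{eq:Phi}
 \Hl(\mu,\theta)=\inf_a\int\Phi^-(x,\theta,a)\,\mu(dx),\qquad
 \Hu(\mu,\theta)\le\inf_a\int\Phi^+(x,\theta,a)\,\mu(dx),
\end{equation}
and the second is immediate.  Taking equal levels shows that
\(\Hu(\mu,\theta)\le\cV(\mu)\).

\subsection{Criteria for epi-convergence}

Recall that \(f_n\) epi-converges to \(f\) if, at every \(\theta\), we have
\(\liminf f_n(\theta_n)\ge f(\theta)\) for all sequences \(\theta_n\to\theta\),
and \(\limsup f_n(\theta_n)\le f(\theta)\) for at least one such sequence,
called a recovery sequence \cite{RW}.  The lower bound will need no tail
condition.  In the next two lemmas, levels converge in the one-point
compactification of \(\R^d\), and \(G(x-\infty):=+\infty\).

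\begin{lemma}[Lower bound]\label{lem:lower}
If \(\mu_n\Rightarrow\mu\), \(\theta_n\to\theta\), \(a^n\to a\), and
\(R_n\to\infty\), then
\[
 \liminf_n\int_{\{|x|\le R_n\}}\Phi^-(x,\theta_n,a^n)\,\mu_n(dx)
 \ge\int\Phi^-(x,\theta,a)\,\mu(dx)\ge\Hl(\mu,\theta).
\]
\end{lemma}

\begin{proof}
By Skorokhod's representation, take \(X_n\sim\mu_n\) and \(X\sim\mu\) with
\(X_n\to X\) almost surely.  By closedness, for large \(n\) every label of
\(X_n\) at \(\theta_n\) is a label of \(X\) at \(\theta\).  Also
\(G(X_n-a^n_j)\to G(X-a_j)\) in \([0,\infty]\), and \(|X_n|\le R_n\) eventually.
Fatou's lemma gives the first inequality.  Replacing infinite levels by \(0\)
does not increase \(\Phi^-\), so \eqref{eq:Phi} gives the second.
\end{proof}

\begin{lemma}[Recovery and escaping cost]\label{lem:criteria}
Let \(\mu_n\Rightarrow\mu\) and \(\cV(\mu)<\infty\).
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
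\item Suppose that for every \(\theta\) and \(\varepsilon>0\), every
neighborhood of \(\theta\) contains a point \(\theta'\) such that, for some
levels \(a\), the function \(f=\Phi^+(\cdot,\theta',a)\) satisfies
\[
 \int f\,d\mu\le\Hl(\mu,\theta)+\varepsilon,\qquad
 \lim_{R\to\infty}\limsup_n\int_{\{|x|>R\}}f\,d\mu_n=0.
\]
Then \(H(\mu_n,\cdot)\) epi-converges to \(\Hl(\mu,\cdot)\) for every profile
\(H\).
\item Suppose that \(H(\mu_n,\cdot)\) epi-converges to \(\Hl(\mu,\cdot)\) for
some profile \(H\).  Fix \(\theta\), indices \(n_l\uparrow\infty\), and radii
\(R_l\to\infty\).  Along a subsequence there are \(\theta^l\to\theta\) and
\(a^l\to a\) with
\[
 \int\Phi^-(x,\theta,a)\,\mu(dx)=\Hl(\mu,\theta),\qquad
 \int_{\{|x|>R_l\}}\Phi^-(x,\theta^l,a^l)\,\mu_{n_l}(dx)\to0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given \(\theta_n\to\theta\), choose levels \(a^n\) within \(1/n\) of the
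infimum defining \(\Hl(\mu_n,\theta_n)\) in \eqref{eq:Phi}.  Every subsequence
has a further subsequence on which \(a^n\) converges.  Lemma~\ref{lem:lower}
therefore gives \(\liminf\Hl(\mu_n,\theta_n)\ge\Hl(\mu,\theta)\).

For recovery, note that \(f\1_{\{|x|\le R\}}\) is bounded and upper
semicontinuous.  The portmanteau theorem and the tail hypothesis give
\(\limsup_n\Hu(\mu_n,\theta')\le\int f\,d\mu\).  Hence there are
\(\theta^l\to\theta\) with
\(\limsup_n\Hu(\mu_n,\theta^l)\le\Hl(\mu,\theta)+1/l\).  If \(l(n)\to\infty\)
slowly enough, \(\theta^{l(n)}\) is a recovery sequence for every profile.

(ii) Restrict a recovery sequence to the indices \(n_l\), choose nearly optimal
levels as in (i), and extract a subsequence on which they converge.  The
integrals of \(\Phi^-(\cdot,\theta^l,a^l)\) over \(\R^d\) have upper limit at
most \(\Hl(\mu,\theta)<\infty\).  Comparing with Lemma~\ref{lem:lower} gives
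both assertions.
\end{proof}

\section{Stability of the multi-regime summary}\label{sec:stability}

\subsection{The exact tail condition on the line}

Let \(d=1\) and \(\cV(\mu)<\infty\).  The function
\(m\mapsto\int G(x-m)\,\mu(dx)\) is convex, lower semicontinuous, coercive, and
somewhere finite.  Its minimizers, the centers of \(\mu\), thus form a nonempty
compact interval \([m^-,m^+]\).

\begin{theorem}[Epi-convergence with any number of cutoffs]\label{thm:scalar}
Let \(d=1\), \(k\ge2\), \(\mu_n\Rightarrow\mu\), and \(\cV(\mu)<\infty\).  The
following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For every \(\ell<m^-\) and every \(m>m^+\),
\begin{equation}\label{eq:tail}
 \lim_{R\to\infty}\limsup_n\left[
 \int_{\{x<-R\}}G(x-\ell)\,\mu_n(dx)+\int_{\{x>R\}}G(x-m)\,\mu_n(dx)\right]=0.
\end{equation}
\item For every profile \(H\), the functions \(H(\mu_n,\cdot)\) epi-converge to
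\(\Hl(\mu,\cdot)\) on \(\Delta_k\).
\item The convergence in (b) holds for at least one profile.
\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:scalar} contains the proof.  The form of
\eqref{eq:tail} has a simple reason.  A recovery sequence can always place the
lowest level below \(m^-\) and the highest level above \(m^+\), and only these
two levels meet the tails.

\begin{remark}[Comparison with \(\psi\)-weak convergence]
By convexity, \(G(x-m)\le C_m\psi(x)\).  Since \(\psi\)-weak convergence makes
\(\psi\) uniformly integrable, it implies \eqref{eq:tail}.  Thus
Theorem~\ref{thm:scalar} contains \cite[Theorem~4.11]{NP}.  For
\(G(u)=|u|^p\), condition \eqref{eq:tail} is equivalent to convergence of the
\(p\)th absolute moments.  Given weak convergence, \(\W_p\)-convergence is
therefore necessary as well as sufficient for this loss.
\end{remark}

\begin{example}[The tail condition is strictly weaker]
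Let \(G(u)=\cosh u-1\), and let \(\mu\) have density proportional to
\(e^{-|x|}/(1+x^2)\).  Then \(\cV(\mu)<\infty\), while
\(\int\psi\,d\mu=\infty\) for every \(\eta>0\).  The empirical laws of \(\mu\)
satisfy \eqref{eq:tail} almost surely, by the strong law applied with the
levels \(m^\pm\) and integer \(R\).

Even convergence of the \(G\)-moments is not needed.  Let \(G(u)=e^{u^2}-1\),
\(\mu=\delta_0\), and \(\mu_n=(1-e^{-n^2})\delta_0+e^{-n^2}\delta_n\).  Then
\(\int G\,d\mu_n\to1\), but \eqref{eq:tail} holds because
\(e^{(n-m)^2-n^2}\to0\) for \(m>0\).
\end{example}

\subsection{Vector losses and charged hyperplanes}

Let \(d\ge2\).  We call \(G\) \emph{elliptical} if \(G(u)=\varphi(|Au|^2)\) for
an invertible matrix \(A\) and an increasing function \(\varphi\).  The tail
condition is now
\begin{equation}\label{eq:tail-vector}
 \lim_{R\to\infty}\limsup_n\int_{\{|x|>R\}}G(x-m)\,\mu_n(dx)=0
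 \qquad\text{for every }m\in\R^d.
\end{equation}
It again follows from \(\psi\)-weak convergence.

The mass on a hyperplane can be divided in many ways, and most divisions cannot
be produced by a nearby hyperplane.  The next lemma shows that the division
according to the nearest level can.

\begin{lemma}[Tilting the scores]\label{lem:tilt}
Let \(\theta\in\Theta_k\), \(a\in(\R^d)^k\), and \(t>0\), and put
\[
 \theta^t_j(x):=\theta_j(x)+t\bigl(|a_j|^2-2\langle a_j,x\rangle\bigr).
\]
If \(i\) is a label of \(x\) at \(\theta\) and \(j\) is a label of \(y\) at
\(\theta^t\), then
\[
 |y-a_j|^2\le|y-a_i|^2+\frac{|x-y|}{t}.
\]
\end{lemma}

\begin{proof}
Let \(h=\theta_i-\theta_j\), which is \(1\)-Lipschitz and satisfies
\(h(x)\le0\).  The inequality \(\theta^t_j(y)\le\theta^t_i(y)\) gives
\(t(|y-a_j|^2-|y-a_i|^2)\le h(y)\le h(y)-h(x)\le|x-y|\).
\end{proof}

Stability is obstructed when the set where two levels tie bends across a line.
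We call \(G\) \emph{alternating} if there are points \(a\ne b\) and
\(z_1,z_2,z_3\) with the following properties.  The points \(z_1,z_2,z_3\) lie
in this order on a line that meets the open segment \((a,b)\) and is not
parallel to it.  The differences \(G(z_i-a)-G(z_i-b)\), \(i=1,2,3\), have the
strict signs \(+,-,+\).

\begin{lemma}[Rigidity]\label{lem:rigidity}
If \(d\ge2\) and \(G\) is not alternating, then \(G\) is elliptical.
\end{lemma}

\noindent See Appendix~\ref{app:rigidity}.  The lemma assumes no symmetry,
homogeneity, smoothness, or strict convexity.

\begin{theorem}[Stable losses in higher dimension]\label{thm:vector}
For \(d\ge2\) and \(k\ge2\), the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item \(G\) is elliptical.
\item Whenever \(\mu_n\Rightarrow\mu\) and \eqref{eq:tail-vector} holds,
\(H(\mu_n,\cdot)\) epi-converges to \(\Hl(\mu,\cdot)\) on \(\Theta_k\) for
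every profile \(H\).
\item There is a profile \(H\) such that \(H(\mu_n,\cdot)\) has some epi-limit
for every weakly convergent sequence of laws, each supported on at most five
points of a common bounded set.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)\(\Rightarrow\)(b).  A linear change of variables induces a homeomorphism of
\(\Theta_k\), so we may take \(A\) to be the identity.  Condition
\eqref{eq:tail-vector} and weak convergence give \(\cV(\mu)<\infty\).  Given
\(\theta\) and \(\varepsilon\), choose \(a\) with
\(\int\Phi^-(x,\theta,a)\,\mu(dx)\le\Hl(\mu,\theta)+\varepsilon\).
Lemma~\ref{lem:tilt} with \(y=x\) shows that
\(\Phi^+(x,\theta^t,a)\le\Phi^-(x,\theta,a)\) for all \(x\) and \(t>0\).  The
normalization of \(\theta^t\) tends to \(\theta\) as \(t\downarrow0\), and
\(\Phi^+\le\sum_jG(\cdot-a_j)\).  Thus Lemma~\ref{lem:criteria}(i) applies.

(b)\(\Rightarrow\)(c) is immediate.

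(c)\(\Rightarrow\)(a).  Suppose that \(G\) is not elliptical, and take
\(a,b,z_1,z_2,z_3\) from Lemma~\ref{lem:rigidity}.  Put \(e=b-a\).  Choose an
affine \(h\) that vanishes at the \(z_i\) and has \(h(b)-h(a)=1\); then
\(h(a)<0<h(b)\).  Let \(\theta\) be the normalization of \((h,0,1,\ldots,1)\),
and let
\[
 \mu=\frac{1-3s}{2}(\delta_a+\delta_b)
     +s(\delta_{z_1}+\delta_{z_2}+\delta_{z_3}).
\]
For \(\sigma\in\{1,2\}^3\), let \(J(\sigma)\) be the optimized cost of placing
\(a\) in cell \(1\), \(b\) in cell \(2\), and \(z_i\) in cell \(\sigma_i\).  Put
\[
 L(\sigma)=\sum_{\sigma_i=1}G(z_i-a)+\sum_{\sigma_i=2}G(z_i-b).
\]
The levels \((a,b)\) give \(J(\sigma)\le sL(\sigma)\).  This bound forces the
optimal levels to tend to \((a,b)\) as \(s\downarrow0\), and hence
\(J(\sigma)/s\to L(\sigma)\).  The unique minimizer of \(L\) is
\(\sigma^\star=(2,1,2)\).  Fix \(s\) so small that
\(J(\sigma^\star)<J':=\min_{\sigma\ne\sigma^\star}J(\sigma)\).

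Let \(\mu_n^\pm\) be obtained from \(\mu\) by moving the atom \(z_2\) to
\(z_2\pm e/n\).  The optimized cost of each labeling \(\sigma\) tends to
\(J(\sigma)\), since the optimal levels stay bounded.  On a small neighborhood
\(U\) of \(\theta\), no atom has a label \(j\ge3\), the point \(a\) has only
the label \(1\), and \(b\) has only the label \(2\).

Define \(\theta^n\to\theta\) by replacing \(h\) with \(h+1/(2n)\).  The only
admissible labeling of \(\mu_n^-\) at \(\theta^n\) is eventually
\(\sigma^\star\), so \(\Hu(\mu_n^-,\theta^n)\to J(\sigma^\star)\).  Now let
\(\theta'\in U\) and \(h'=\theta'_1-\theta'_2\).  Since \(h'(a)<0<h'(b)\), the
function \(h'\) strictly increases along \(e\).  If \(h'(z_1),h'(z_3)\ge0\),
then \(h'(z_2+e/n)>h'(z_2)\ge0\).  Thus \(\sigma^\star\) is not admissible for
\(\mu_n^+\), and \(\liminf_n\inf_U\Hl(\mu_n^+,\cdot)\ge J'\).

Interlace the two sequences of laws.  An epi-limit \(f\) of any profile along
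the resulting sequence would satisfy both \(f(\theta)\le J(\sigma^\star)\) and
\(f(\theta)\ge J'\), which is impossible.
\end{proof}

For power losses, and more generally for losses with comparable translates,
the tail condition in Theorem~\ref{thm:vector} is also exact.

\begin{proposition}[Necessity of the vector tail condition]\label{prop:necessity}
Let \(d\ge2\), and suppose that for each \(R\) there is \(C_R\) with
\(G(u+m)\le C_R(1+G(u))\) for all \(u\) and all \(|m|\le R\).  If
\(\mu_n\Rightarrow\mu\), \(\cV(\mu)<\infty\), and some profile epi-converges to
\(\Hl(\mu,\cdot)\), then \eqref{eq:tail-vector} holds.
\end{proposition}

\begin{proof}
It suffices to treat \(m=0\).  Finitely many cones
\(\Gamma_u=\{x:\langle x,u\rangle\ge|x|/2\}\), \(|u|=1\), cover \(\R^d\).  If
\eqref{eq:tail-vector} fails, there are therefore \(u\), \(\varepsilon>0\),
\(n_l\uparrow\infty\), and \(R_l\to\infty\) with
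\(\int_{S_l}G\,d\mu_{n_l}\ge\varepsilon\), where
\(S_l=\Gamma_u\cap\{|x|>R_l\}\).  Choose \(h(x)=\langle x,u\rangle+\rho\) with
\(\mu(h>0)>0\), and apply Lemma~\ref{lem:criteria}(ii) at the normalization of
\((h,\ldots,h,0)\).  Points of \(\{h>0\}\) have only the label \(k\), so
\(a_k\) is finite.  For large \(l\), points \(x\in S_l\) have only the label
\(k\) at \(\theta^l\), and \(G(x-a_k^l)\ge G(x)/C-1\ge G(x)/(2C)\) for a
constant \(C\).  This contradicts the last assertion of that lemma.
\end{proof}

\subsection{Convergence of optimal boundaries}

\begin{corollary}[Outer stability]\label{cor:argmin}
In the setting of Theorem~\ref{thm:scalar}(a), or for elliptical \(G\) with
\(\mu_n\Rightarrow\mu\) and \eqref{eq:tail-vector}, every profile satisfies
\(\inf H(\mu_n,\cdot)\to\min\Hl(\mu,\cdot)\).  If \(\varepsilon_n\to0\), every
cluster point of \(\varepsilon_n\)-minimizers of \(H(\mu_n,\cdot)\) minimizes
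\(\Hl(\mu,\cdot)\).
\end{corollary}

\begin{proof}
Recovery sequences give \(\limsup_n\inf H(\mu_n,\cdot)\le\inf\Hl(\mu,\cdot)\).
By compactness, every subsequence of approximate minimizers has a cluster
point.  The lower bound in the definition of epi-convergence, applied at that
point, gives both claims.
\end{proof}

\section{Sharp rates of profile approximation}\label{sec:rates}

We compare two relaxed profiles by the Hausdorff distance between their
epigraphs, an untruncated form of the distance of Attouch and Wets
\cite{AttouchWets}.  On \(\Theta_k\) distances are measured by \(\|\cdot\|\).
On \(\Delta_k\) we use \(\max_i|c_i-c_i'|\), with equal infinite coordinates at
distance zero.

\begin{definition}[Profile distance]
Let \(\D(\mu,\nu)\) be the infimum of all \(\rho>0\) such that every \(\theta\)
lies within \(\rho\) of some \(\theta'\) with
\(\Hl(\nu,\theta')\le\Hl(\mu,\theta)+\rho\), and the same holds with \(\mu\)
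and \(\nu\) interchanged.
\end{definition}

If \(\D(\mu,\nu)<\rho\), the two minimum values differ by at most \(\rho\).
Consequently every \(\varepsilon\)-optimal boundary for \(\nu\) lies within
\(\rho\) of a \((2\rho+\varepsilon)\)-optimal boundary for \(\mu\).
Table~\ref{tab:exponents} summarizes the results of this section for quadratic
loss.  Exponents at \(p=\infty\) are understood as limits.

\begin{table}[ht]
\centering
\caption{Largest \(\beta\) with \(\D\le C\,\W_p^{\beta}\) for quadratic loss and
all laws on the unit ball.}\label{tab:exponents}
\begin{tabular}{lcccc}
\toprule
Setting & general \(p\) & \(p=1\) & \(p=2\) & \(p=\infty\)\\
\midrule
\(d=1\), \(k\ge2\) & \(p/(p+1)\) & \(1/2\) & \(2/3\) & \(1\)\\
\(d\ge2\), \(k=2\) & \(2p/(3p+1)\) & \(1/2\) & \(4/7\) & \(2/3\)\\
\(d\ge2\), \(k\ge3\) & \(1/2\) & \(1/2\) & \(1/2\) & \(1/2\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Scalar laws}

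On the line, one small move of the cutoffs does as well as letting each point
choose among all nearby cells.  We write \(\med\) for the median of three
extended real numbers.

\begin{lemma}[Restricted Lloyd step]\label{lem:clamp}
Let \(c\in\Delta_k\), \(a_1\le\cdots\le a_k\), and \(\delta>0\).  There is
\(c'\in\Delta_k\) within \(\delta\) of \(c\) such that
\[
 \Phi^-(y,c',a)\le G(y-a_i)
 \qquad\text{whenever }c_{i-1}-\delta\le y\le c_i+\delta .
\]
\end{lemma}

\begin{proof}
The continuous nondecreasing function \(y\mapsto G(y-a_l)-G(y-a_{l+1})\) has a
zero \(z_l\in[a_l,a_{l+1}]\).  Put \(c'_l=\med(c_l-\delta,z_l,c_l+\delta)\).
All three arguments are nondecreasing in \(l\), so \(c'\in\Delta_k\).

Take \(y\) and \(i\) as in the statement.  The claim is clear if
\(y\in C_i(c')\).  Suppose \(y>c'_i\), and let \(j>i\) be the first index with
\(y\le c'_j\), so that \(y\in C_j(c')\).  For \(i\le l<j\) we have
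\(c'_l<y\le c_l+\delta\).  The median is then smaller than \(c_l+\delta\), which
forces \(z_l\le c'_l<y\).  Hence \(G(y-a_{l+1})\le G(y-a_l)\) for each such
\(l\), and \(G(y-a_j)\le G(y-a_i)\).  The case \(y<c'_{i-1}\) is symmetric.
\end{proof}

Let \(\pi(\mu,\nu)\) be the infimum of all \(\delta\) for which some coupling
satisfies \(\Prob(|X-Y|>\delta)\le\delta\).  By Strassen's theorem
\cite{Strassen} this is the Prokhorov distance.  Markov's inequality gives
\(\pi\le\W_p^{p/(p+1)}\).

\begin{theorem}[Sharp rates on the line]\label{thm:scalar-rate}
Let \(d=1\) and \(k\ge2\).
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For laws on \([-R,R]\), \(R>0\), and for \(1\le p\le\infty\),
\[
 \D(\mu,\nu)\le C\,\pi(\mu,\nu)\le C\,\W_p(\mu,\nu)^{p/(p+1)},
\]
where \(C\) depends only on \(G\) and \(R\).
\item Let \(1\le p<q<\infty\) and \(M>0\), and suppose that
\(K^{-1}|u|^p-1\le G(u)\le K(1+|u|^p)\).  For laws whose \(q\)th absolute
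moments are at most \(M\),
\[
 \D(\mu,\nu)\le C\,\W_p(\mu,\nu)^{\alpha/(\alpha+1)},\qquad
 \alpha:=p\,(1-p/q),
\]
where \(C\) depends only on \(K,p,q,M\).
\end{enumerate}
None of these exponents can be increased, for any such \(G\) and any \(k\).
\end{theorem}

\noindent See Appendix~\ref{app:scalar-rate}.  Part (ii) covers absolute, check,
and Huber losses with \(p=1\), and quadratic and expectile losses with \(p=2\).

\subsection{Vector laws}

In higher dimension a perturbation may force the boundary to rotate.  For a
single hyperplane, refitting the levels recovers part of the resulting cost.
With three cells, the rotations required by different boundaries can be
incompatible.

\begin{theorem}[Sharp rates for halfspaces and power diagrams]
\label{thm:vector-rate}
Let \(d\ge2\), \(G(u)=|u|^2\), and \(1\le p\le\infty\).  Put
\(\beta=2p/(3p+1)\) if \(k=2\), and \(\beta=1/2\) if \(k\ge3\).  For all laws
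on the closed unit ball,
\[
 \D(\mu,\nu)\le12\,\W_p(\mu,\nu)^\beta .
\]
For every \(d,k,p\), there are finitely supported laws on that ball with
\(\W_p(\mu,\nu)\) positive and arbitrarily small and
\(\D(\mu,\nu)\ge\W_p(\mu,\nu)^\beta/800\).
\end{theorem}

\noindent The upper bounds are proved in Appendix~\ref{app:upper} and the lower
bounds in Appendix~\ref{app:lower}.

\section{Discussion}\label{sec:discussion}

For scalar losses, the number of regimes affects neither the tail condition nor
the rate.  The convention at a charged boundary does not affect the epi-limit
either.  For vector losses, polyhedral cells are stable exactly when the loss is
elliptical.  This excludes, for instance, a sum of coordinatewise absolute or
check losses.  The relaxed profile is then still defined, but perturbations of
the same law can have different limiting profiles.

Some restrictions should be kept in mind.  The necessity statements take weak
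convergence as given, so they do not assert that a profile determines its law.
The exponents describe the worst case over all boundaries and all laws in a
class.  They are not sampling rates, and regular laws or optimal boundaries may
behave better.  In particular, the example for \(k\ge3\) uses a boundary at
which two scores coincide.  In dimension \(d\ge2\), we have determined the
exponents only for quadratic loss and bounded support.

\appendix
\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

Clearly (b) implies (c).  To show that (a) implies (b), we verify the
hypothesis of Lemma~\ref{lem:criteria}(i).  Fix \(c\in\Delta_k\), a
neighborhood \(U\) of \(c\), and \(\varepsilon>0\).  Choose levels with
\(\int\Phi^-(x,c,a)\,\mu(dx)<\Hl(\mu,c)+\varepsilon\).

\paragraph{Moving the cutoffs off the atoms.}
A cell \(C_j(c)\) is empty exactly when \(c_j=-\infty\) or
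\(c_{j-1}=+\infty\).  Give such a cell the level of the first or the last
nonempty cell, respectively.  This does not change \(\Phi^-(\cdot,c,a)\).

For each finite value \(z\) among the cutoffs, let \(j(z)\) be a label of \(z\)
that attains \(\Phi^-(z,c,a)\).  Choose \(c^l\to c\) in \(\Delta_k\), with
finite coordinates that are not atoms of \(\mu\), so that whenever \(c_i=z\),
\[
 c^l_i<z\quad\text{if }i<j(z),\qquad c^l_i>z\quad\text{if }i\ge j(z).
\]
For large \(l\), the only label of \(z\) at \(c^l\) is \(j(z)\).  Every other
point has a single label at \(c\), and eventually the same single label at
\(c^l\).  Thus \(\Phi^+(\cdot,c^l,a)\to\Phi^-(\cdot,c,a)\) pointwise.  By the
choice of levels for the empty cells, these functions agree outside a fixed
bounded interval for large \(l\), and they are uniformly bounded on that
interval.  Hence some \(c'=c^l\in U\) satisfies
\begin{equation}\label{eq:good-cuts}
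 \int\Phi^+(x,c',a)\,\mu(dx)
 =\sum_{j=1}^k\int_{C_j(c')}G(x-a_j)\,\mu(dx)<\Hl(\mu,c)+\varepsilon .
\end{equation}

\paragraph{Moving the extreme levels outward.}
Suppose \(a_1>m^-\).  The function \(g(x)=G(x-m^-)-G(x-a_1)\) is nondecreasing,
and \(\int g\,d\mu\in[-\infty,0]\) because \(m^-\) is a center.  If
\(g(c'_1)\le0\), then \(g\le0\) on \(C_1(c')\).  Otherwise \(g>0\) outside
\(C_1(c')\).  In both cases \(\int_{C_1(c')}g\,d\mu\le0\), so replacing \(a_1\)
by \(m^-\) preserves \eqref{eq:good-cuts}.  We may thus assume \(a_1\le m^-\).

For \(a_1-1\le t\le a_1\) and \(x\le c'_1\), we have
\(G(x-t)\le G(x-a_1)+C\) for a constant \(C\).  Indeed, monotonicity handles
\(x\le a_1-1\), and the remaining range is bounded.  By dominated convergence
we can lower \(a_1\) slightly and keep \eqref{eq:good-cuts}.  So we may assume
\(a_1<m^-\) and, symmetrically, \(a_k>m^+\).

The function \(\Phi^+(x,c',a)\) equals \(G(x-a_1)\) for \(x<c'_1\) and
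\(G(x-a_k)\) for \(x>c'_{k-1}\).  Its tails are therefore controlled by
\eqref{eq:tail}, and Lemma~\ref{lem:criteria}(i) gives (b).

\paragraph{Necessity.}
Assume (c), and suppose that the upper tail condition fails for some
\(m>m^+\).  Then there are \(\varepsilon>0\), \(n_l\uparrow\infty\), and
\(R_l\to\infty\) with \(\int_{\{x>R_l\}}G(x-m)\,\mu_{n_l}(dx)\ge\varepsilon\).
Apply Lemma~\ref{lem:criteria}(ii) at \(c=(-\infty,\ldots,-\infty)\), where
every point has the single label \(k\), to obtain \(c^l\to c\) and
\(a^l\to a\).  Then \(\int G(x-a_k)\,\mu(dx)=\cV(\mu)\), so
\(a_k\in[m^-,m^+]\).  For large \(l\) we have \(a^l_k<m<R_l\) and
\(c^l_{k-1}<R_l\).  Hence
\[
 \Phi^-(x,c^l,a^l)=G(x-a^l_k)\ge G(x-m)\qquad(x>R_l),
\]
which contradicts the last assertion of the lemma.  The lower tail is treated
in the same way at \(c=(+\infty,\ldots,+\infty)\).\qed

\subsection{Proof of Lemma~\ref{lem:rigidity}}\label{app:rigidity}

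Interchanging \(a\) and \(b\) shows that the sign pattern \(-,+,-\) is excluded
as well.  Until the last step we work in a fixed two-dimensional linear
subspace \(P\) of \(\R^d\).

\paragraph{Every bisector contains a line.}
Let \(e,f\) be a basis of \(P\), and put \(g(x)=G(x+e)-G(x)\).  This is the loss
difference for \(a=-e\) and \(b=0\).  On every line parallel to \(e\), the
function \(g\) is nondecreasing in the direction \(e\) and takes both strict
signs, by convexity and coercivity.  On the segment from \(-e\) to \(0\) it
increases strictly from \(-G(-e)\) to \(G(e)\).  Let \(z\) be its zero in that
open segment.  For \(s\ne0\), the set
\[
 I(s):=\{\lambda\in\R:g(z+s(f+\lambda e))=0\}
\]
is a nonempty compact interval.

Suppose that two of these intervals are disjoint, say
\(\max I(s)<\lambda<\min I(s')\), and put \(v=f+\lambda e\).  Then \(g(z+sv)\)
has the sign of \(s\), and \(g(z+s'v)\) has the sign of \(-s'\).  If \(ss'<0\),
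these signs agree and \(z\) lies between the two points.  If \(ss'>0\), the
signs differ and \(z\) does not lie between the two points.  Translate all three
points by \(\varepsilon e\), with \(|\varepsilon|\) small.  The two signs
persist, while \(g(z+\varepsilon e)\) has the sign of \(\varepsilon\).  In
either case one choice of that sign gives an alternating triple on a line
crossing \((-e,0)\), contrary to the hypothesis.

The compact intervals \(I(s)\) thus intersect pairwise, so they have a common
point \(\lambda\).  With \(v=f+\lambda e\), we obtain
\begin{equation}\label{eq:bisector}
 G(z+sv)=G(z+e+sv)\qquad(s\in\R).
\end{equation}

\paragraph{Minimizers along parallel lines.}
Apply \eqref{eq:bisector} with \(te\) in place of \(e\), where \(0<t\le1\), and
write \(v_t=f+\lambda_te\) for the resulting direction.  For each \(s\), the
loss takes equal values at the ends of a segment of \(sf+\R e\) that has length
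\(t|e|\) and contains \(sv_t\).  By convexity, this segment contains a minimizer
of \(G\) on the whole line \(sf+\R e\).  The minimizers on each line form a
compact set.  Taking \(s=1\) shows that \(\lambda_t\) is bounded, so
\(v_t\to v_0\) along some sequence \(t\downarrow0\).  Then \(v_0\notin\R e\),
and
\begin{equation}\label{eq:minimizers}
 G(sv_0)\le G(sv_0+\tau e)\qquad(s,\tau\in\R).
\end{equation}

\paragraph{The sublevel sets are symmetric and homothetic.}
For \(r>0\), let \(h_r\) be the support function of
\(K_r=\{x\in P:G(x)\le r\}\).  It is positive and locally Lipschitz on
\(P\setminus\{0\}\).  Given \(n\in P\setminus\{0\}\), take \(e\perp n\) and
rescale \(v_0\) so that \(\langle v_0,n\rangle=1\).  By \eqref{eq:minimizers},
the point \(h_r(n)v_0\) minimizes \(G\) on the supporting line
\(\{\langle\cdot,n\rangle=h_r(n)\}\).  That line meets \(K_r\), so this point is
a support point of \(K_r\) in the direction \(n\).  Likewise \(-h_r(-n)v_0\) is
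a support point in the direction \(-n\).

Where a support function is differentiable, its gradient is the unique support
point.  For almost every \(n\), the three functions \(\log h_r(n)\),
\(\log h_1(n)\), and \(\log h_1(-n)\) therefore have the same gradient \(v_0\).
Since \(P\setminus\{0\}\) is connected, they differ by constants.  Thus \(K_r\)
is a positive multiple of \(K_1\).  Also \(h_1(-n)=\gamma h_1(n)\) for a
constant \(\gamma>0\), and applying this twice gives \(\gamma=1\).  Hence the
gauge \(N\) of \(K_1\) is a norm, and on \(P\) the loss is a function of \(N\).
This function is strictly increasing because \(G\) is so along rays.

\paragraph{The norm is Euclidean.}
At \(s=0\), equation \eqref{eq:bisector} now forces \(z=-e/2\).  So
\(N(sv-e/2)=N(sv+e/2)\) for all \(s\).  By homogeneity, the linear reflection
\(e\mapsto-e\), \(v\mapsto v\) preserves \(N\).  The linear isometries of \(N\)
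form a compact group, and averaging over it gives an invariant inner product on
\(P\).  For this inner product, our reflection is the orthogonal reflection
along \(e\).  If \(x\ne y\) have the same length in this inner product, the
reflection along \(e=x-y\) interchanges them, and so \(N(x)=N(y)\).  Thus \(N\)
is Euclidean on \(P\).

Finally, any two vectors of \(\R^d\) lie in some plane \(P\).  The gauge \(N\)
of \(\{G\le1\}\) is therefore a norm on \(\R^d\) satisfying the parallelogram
law.  By the Jordan--von Neumann theorem \cite{JvN}, such a norm comes from an
inner product, so \(N(u)=|Au|\) for an invertible \(A\).  Working again in a
plane through \(x\) and \(y\), we see that \(N(x)\le N(y)\) if and only if
\(G(x)\le G(y)\).  Hence \(G\) is elliptical.\qed

\subsection{Proof of Theorem~\ref{thm:scalar-rate}}\label{app:scalar-rate}

\paragraph{A transfer inequality.}
Let \((X,Y)\) be a coupling of \(\mu\) and \(\nu\).  Fix \(c\in\Delta_k\),
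\(0<\varepsilon\le1\), and \(\delta,T>0\).  By \eqref{eq:Phi}, there are levels
\(b\) and a measurable label \(I\) of \(X\) at \(c\) with
\(\E G(X-b_I)\le\Hl(\mu,c)+\varepsilon\).  Put
\[
 a_j:=\med\bigl(-T,\ \med(c_{j-1},b_j,c_j),\ T\bigr).
\]
These levels are nondecreasing and lie in \([-T,T]\).  If \(x\in C_j(c)\) and
\(|x|\le T\), then \(a_j\) lies between \(x\) and \(b_j\).  Hence
\begin{equation}\label{eq:clipped}
 G(X-a_I)\le G(X-b_I)\qquad\text{on }\{|X|\le T\}.
\end{equation}
Let \(B=\{|X-Y|>\delta\}\).  Outside \(B\) we have
\(c_{I-1}-\delta\le Y\le c_I+\delta\).  Lemma~\ref{lem:clamp} thus gives \(c'\)
within \(\delta\) of \(c\) such that
\begin{equation}\label{eq:transfer}
 \Hl(\nu,c')\le\E G(Y-a_I)+\E\Bigl[\1_B\max_{|m|\le T}G(Y-m)\Bigr].
\end{equation}

\paragraph{Part (i).}
Take \(T=R\), any \(\delta>\pi(\mu,\nu)\), and a coupling with
\(\Prob(B)\le\delta\).  Then \(\E|X-Y|\le(1+2R)\delta\).  If \(L\) is the
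Lipschitz constant of \(G\) on \([-2R,2R]\), then \eqref{eq:clipped} and
\eqref{eq:transfer} give
\[
 \Hl(\nu,c')\le\Hl(\mu,c)+\varepsilon+L(1+4R)\delta .
\]
Since \(\varepsilon\) is arbitrary and the two laws play symmetric roles, (i)
holds with \(C=\max\{1,L(1+4R)\}\).

\paragraph{Part (ii).}
Here \(C\) denotes varying constants that depend only on \(K,p,q,M\).  Both
profiles are at most \(C\), so we may assume \(0<w:=\W_p(\mu,\nu)\le1\).  Take
an optimal coupling, and set
\[
 \delta=w^{\alpha/(\alpha+1)},\qquad \xi=(w/\delta)^p,\qquad T=\xi^{-1/q}\ge1 .
\]
Then \(w\le\delta\), \(\Prob(B)\le\xi\), and
\(T^{p-q}=T^p\xi=\xi^{1-p/q}=\delta\).  By \eqref{eq:clipped},
\[
 \E G(X-a_I)\le\Hl(\mu,c)+\varepsilon+C\,\E\bigl[|X|^p\1_{\{|X|>T\}}\bigr]
 \le\Hl(\mu,c)+\varepsilon+C\delta .
\]
The lower bound on \(G\) now gives \(\E|X-a_I|^p\le C\).  Convexity and the
upper bound on \(G\) give \(|G(u+v)-G(u)|\le C(1+|u|+|v|)^{p-1}|v|\).  By
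H\"older's inequality, \(\E G(Y-a_I)\le\E G(X-a_I)+Cw\).  The same inequality
bounds the last term of \eqref{eq:transfer} by
\[
 C\,\E\bigl[\1_B(T^p+|Y|^p)\bigr]\le C\bigl(T^p\xi+\xi^{1-p/q}\bigr)\le C\delta .
\]
Hence \(\Hl(\nu,c')\le\Hl(\mu,c)+\varepsilon+C\delta\), which proves (ii).

\paragraph{Optimality.}
For \(0<t<1/2\) and \(0<s\le T/2\), let
\[
 \mu=(1-t)\delta_0+t\delta_T,\qquad
 \nu=(1-2t)\delta_0+t\delta_s+t\delta_T .
\]
Then \(\W_p(\mu,\nu)\le st^{1/p}\) and \(\pi(\mu,\nu)\le s\).  The relaxed
profile of \(\mu\) vanishes at \(c=(0,\ldots,0)\).  If all coordinates of \(c'\)
are smaller than \(s\), both \(s\) and \(T\) have only the label \(k\).  One of
them is at distance at least \(T/4\) from the common level.  Therefore
\[
 \D(\mu,\nu)\ge\min\{s,\ tG(T/4),\ tG(-T/4)\}.
\]
For (i), take \(T=R\) and \(t=s\downarrow0\), so that \(\W_p\le s^{1+1/p}\).
For (ii), take \(T=(M/(2t))^{1/q}\) and \(s=t^{1-p/q}\), with \(t\downarrow0\).
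The moment bounds then hold for small \(t\), and \(\W_p\le s^{1+1/\alpha}\).  In
both cases \(\D(\mu,\nu)\) is at least a positive constant times \(s\).\qed

\subsection{Proof of Theorem~\ref{thm:vector-rate}: upper bounds}
\label{app:upper}

Let \(w=\W_p(\mu,\nu)>0\), take an optimal coupling \((X,Y)\), and put
\(Z=|X-Y|\).  Both profiles take values in \([0,1]\), so \(\D\le1\).  We may
therefore assume \(t:=w^\beta<1/5\), and then \(w\le t\).  Fix
\(\theta\in\Theta_k\) and \(\varepsilon>0\).  Choose levels \(a\) and a
measurable label \(I\) of \(X\) at \(\theta\) with
\(\E|X-a_I|^2\le\Hl(\mu,\theta)+\varepsilon\).  Projecting the levels onto the
unit ball does not increase this cost, so assume \(|a_j|\le1\).  Then
\begin{equation}\label{eq:carried}
 \E|Y-a_I|^2\le\Hl(\mu,\theta)+\varepsilon+4t .
\end{equation}
By symmetry, it suffices to find \(\theta'\in\Theta_k\) within \(12t\) of
\(\theta\) with \(\Hl(\nu,\theta')\le\E|Y-a_I|^2+8t\).

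\paragraph{Three or more regimes.}
Here \(w=t^2\).  The tuple \(\theta^t\) of Lemma~\ref{lem:tilt} satisfies
\(\|\theta^t-\theta\|\le\sqrt{17}\,t<1\), so its normalization \(\theta'\) lies
within \(10t\) of \(\theta\).  That lemma gives
\[
 \Hl(\nu,\theta')\le\E|Y-a_I|^2+\E Z/t\le\E|Y-a_I|^2+t .
\]

\paragraph{Two regimes.}
Let \(h=\theta_1-\theta_2\), \(r=|a_1-a_2|\le2\), and \(s=\sqrt t\).  If
\(r=0\), take \(\theta'=\theta\).  Otherwise define the affine functions
\[
 g(y):=\frac{|y-a_1|^2-|y-a_2|^2}{r},\qquad
 F:=h+tg,\qquad h_\pm:=F\pm ts .
\]
Since \(\|g\|\le\sqrt8\), we have \(\|h_\pm-h\|\le4t<1\).  The normalizations
\(\theta^\pm\) of \((h_\pm,0)\) thus lie within \(8t\) of \(\theta\).  Let
\(J_\pm=2\) if \(h_\pm(Y)\ge0\), and \(J_\pm=1\) otherwise.  These are labels of
\(Y\) at \(\theta^\pm\).  They differ exactly on the event
\[
 S:=\{-ts\le F(Y)<ts\},
\]
where \(J_+=2\) and \(J_-=1\).  Put \(m=\Prob(S)\).

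Fix either sign, and consider \(Q=|Y-a_{J_\pm}|^2-|Y-a_I|^2\).  If \(Q>0\), then
\(Q=r|g(Y)|\), and one of two cases occurs.
\begin{itemize}[leftmargin=2em]
\item \(I=2\), \(J_\pm=1\), and \(g(Y)>0\).  Then \(h(X)\ge0\), so
\(-Z\le h(Y)<F(Y)<ts\).
\item \(I=1\), \(J_\pm=2\), and \(g(Y)<0\).  Then \(h(X)\le0\), so
\(-ts\le F(Y)<h(Y)\le Z\).
\end{itemize}
In both cases \(t|g(Y)|\le ts+Z\).  If moreover \(Z\le ts\), then \(S\) occurs
and \(Q\le2rs\).  If \(Z>ts\), then \(Q\le4Z/t\).  For finite \(p\),
\[
 \E\bigl[Z\1_{\{Z>ts\}}\bigr]\le\frac{w^p}{(ts)^{p-1}}
 =t^{(3p+1)/2-3(p-1)/2}=t^2 .
\]
For \(p=\infty\) the left side vanishes, because \(w=ts\).  Hence, for both
signs,
\begin{equation}\label{eq:excess}
 \E|Y-a_{J_\pm}|^2\le\E|Y-a_I|^2+2srm+4t .
\end{equation}

Now translate both levels by the mean residual \(z_\pm=\E[Y-a_{J_\pm}]\).  This
lowers the left side of \eqref{eq:excess} by \(|z_\pm|^2\).  Since
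\(z_--z_+=m(a_2-a_1)\), one sign has \(|z_\pm|\ge rm/2\).  For that sign,
\[
 \Hl(\nu,\theta^\pm)\le\E|Y-a_I|^2+2s(rm)-\frac{(rm)^2}{4}+4t
 \le\E|Y-a_I|^2+4s^2+4t .
\]
As \(s^2=t\), this is the required estimate.\qed

\subsection{Proof of Theorem~\ref{thm:vector-rate}: lower bounds}
\label{app:lower}

Both examples lie in the plane of the first two coordinates \((x_1,x_2)\).  The
conditional means lie in that plane too, and restricting an affine function to
it does not increase its norm.  The arguments therefore apply in every
dimension \(d\ge2\).

\paragraph{Two regimes.}
Let \(0<s\le1/2\), \(t=s/4\), and \(m=1/2-t\).  With \(b=(1/2,1/2)\),
\(z=(s,0)\), and \(y=(s,-s^3)\), put
\[
 \mu=m(\delta_b+\delta_{-b})+t(\delta_z+\delta_{-z}),\qquad
 \nu=m(\delta_b+\delta_{-b})+t(\delta_y+\delta_{-y}).
\]
Then \(\W_p(\mu,\nu)\le s^{3+1/p}\), so \(\W_p^\beta\le s^2\).  Both laws are
centered, and \(\nu\) has the larger second moment.  For a centered variable
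\(X\), the optimized cost of a partition \((S^c,S)\) is \(\E|X|^2-B(S)\), where
\[
 B(S)=\frac{|\E[X\1_S(X)]|^2}{\Prob(X\in S)\,\Prob(X\notin S)} .
\]
Take \(h(x)=x_2\).  For \(\mu\), the second cell may consist of the atoms \(b\)
and \(z\), and then
\[
 B=4|mb+tz|^2\ge2m^2+4mts\ge2m^2+s^2/4 .
\]
Let \(\|h'-h\|\le s^2/4\).  Then \(h'(-b)<0<h'(b)\), and
\[
 h'(y)-h'(-y)\le2\bigl(s^3/4-(1-s^2/4)s^3\bigr)<0 .
\]
So \(y\) cannot have the label \(2\) while \(-y\) has the label \(1\).  The
atoms of \(\nu\) in the second cell must be \(\{b\}\), \(\{b,y,-y\}\), or
\(\{b,-y\}\).  In the first two cases,
\[
 B=\frac{2m^2}{1-4t^2}\le2m^2+2t^2=2m^2+s^2/8,
\]
because \(4m^2\le1-4t^2\).  In the third case,
\(B=2m^2-4mt(s-s^3)+4t^2|y|^2\le2m^2\).  Thus the profile of \(\nu\) at \(h'\)
exceeds that of \(\mu\) at \(h\) by at least \(s^2/8\), and
\(\D(\mu,\nu)\ge s^2/8\).

\paragraph{Three or more regimes: the construction.}
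Let \(\kappa=1/400\), and let \(r>0\) be sufficiently small.  The law \(\nu\)
has the following seven atoms, listed with a reference labeling
\(\sigma^\star\):
\[
\begin{array}{lll}
\toprule
\text{atoms}&\text{mass of each}&\sigma^\star\\
\midrule
b_1=(-r,-r),\quad b_2=(r,r),\quad b_3=(\tfrac12,-r)
 &(1-2\kappa-2\kappa r)/3\ge\tfrac14&1,\ 2,\ 3\\[1mm]
y_-=(-r,r^4),\quad y_+=(r,-r^4)&\kappa&1,\ 2\\[1mm]
v=(\tfrac14-2r,-r),\quad u=(\tfrac14+2r,0)&\kappa r&1,\ 3\\
\bottomrule
\end{array}
\]
The law \(\mu\) is obtained by moving \(y_\pm\) to \((\pm r,0)\).  Hence
\(\W_p(\mu,\nu)\le r^4\) for every \(p\).  Define \(\theta\in\Theta_k\) by
\[
 \theta_1(x)=\theta_3(x)=x_2,\qquad \theta_2(x)=0,\qquad
 \theta_j(x)=\frac{1+x_2}{2}\quad(j\ge4).
\]
For \(Y\sim\nu\) and a labeling \(\sigma\) with values in \(\{1,2,3\}\), put
\(L(\sigma)=\E|Y-b_{\sigma(Y)}|^2\), and let \(J(\sigma)\) be the optimized
cost.  The reference labeling, carried over to \(\mu\), is admissible at
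\(\theta\), and the two moved atoms are closer to their levels.  Therefore
\[
 \Hl(\mu,\theta)\le L(\sigma^\star)=O(r).
\]
Let \(\|\theta'-\theta\|\le r^2/50\), and let \(\sigma\) be admissible for
\(\nu\) at \(\theta'\).  We show that
\begin{equation}\label{eq:gap}
 J(\sigma)\ge L(\sigma^\star)+r^2/800 .
\end{equation}
This gives \(\D(\mu,\nu)\ge r^2/800\), as required.

For small \(r\), no atom has a label \(j\ge4\), the atom \(b_2\) has the label
\(2\), and \(b_1,b_3,v\) have labels in \(\{1,3\}\).  If \(b_1\) and \(b_3\)
share a label, then \(J(\sigma)\ge|b_1-b_3|^2/8\ge1/32\), and \eqref{eq:gap}
holds.  Since \(\theta_1=\theta_3\), interchanging the indices \(1\) and \(3\)
in \(\theta'\) preserves its distance to \(\theta\).  We may thus assume
\(\sigma(b_j)=j\) for \(j=1,2,3\).

\paragraph{The reference labeling is not admissible.}
Suppose \(\sigma=\sigma^\star\).  On the plane, write
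\(f=\theta'_1-\theta'_2=w_1x_1+w_2x_2+w_0\), where \(w_2\ge1/2\).  From
\(f(y_-)\le0\le f(y_+)\) we get \(w_1\ge w_2r^3\ge r^3/2\).  Hence
\[
 f(u)=f(y_+)+w_1(\tfrac14+r)+w_2r^4\ge r^3/8 .
\]
On the other hand, \(g=\theta'_1-\theta'_3\) has \(\|g\|\le r^2/50\).  The label
\(3\) at \(u\) gives \(f(u)\le g(u)\), and the label \(1\) at \(v\) gives
\(g(v)\le0\).  Since \(|u-v|=\sqrt{17}\,r\), it follows that
\(f(u)\le g(u)-g(v)<r^3/10\), a contradiction.

\paragraph{Every other labeling costs more.}
Each of the three cells has mass at least \(1/4\), so
\begin{equation}\label{eq:refit}
 J(\sigma)=L(\sigma)-\sum_{j=1}^3
 \frac{\bigl|\E[(Y-b_j)\1_{\{\sigma(Y)=j\}}]\bigr|^2}{\Prob(\sigma(Y)=j)}
 \ge L(\sigma)-4\bigl(\E|Y-b_{\sigma(Y)}|\bigr)^2 .
\end{equation}
Suppose first that \(y_-\) or \(y_+\) has the label \(3\).  Then
\(L(\sigma)\ge\kappa/5\).  The residual vanishes outside a set of mass at most
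\(4\kappa\), so the Cauchy--Schwarz inequality and \eqref{eq:refit} give
\(J(\sigma)\ge(1-16\kappa)L(\sigma)\ge\kappa/6\).  This implies \eqref{eq:gap}
for small \(r\).

Otherwise the residuals at \(y_\pm\) have length at most \(3r\), and those at
\(u,v\) at most \(1/2\).  Thus \(\E|Y-b_{\sigma(Y)}|\le7\kappa r\).  A departure
from \(\sigma^\star\) increases the squared residual by at least
\[
\begin{array}{ll}
 4r^2-4r^5\ge r^2&\text{at }y_\pm,\\[1mm]
 (\tfrac14+r)^2-(\tfrac14-2r)^2\ge r&\text{at }u,\\[1mm]
 (\tfrac14+2r)^2-(\tfrac14-r)^2\ge r&\text{at }v.
\end{array}
\]
As \(\sigma\ne\sigma^\star\), we obtain
\(L(\sigma)\ge L(\sigma^\star)+\kappa r^2\).  By \eqref{eq:refit},
\[
 J(\sigma)\ge L(\sigma^\star)+\kappa r^2-196\kappa^2r^2
 \ge L(\sigma^\star)+\kappa r^2/2,
\]
which is \eqref{eq:gap}.\qed

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{AbayaWise}
E.~F. Abaya and G.~L. Wise.
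Convergence of vector quantizers with applications to optimal quantization.
\emph{SIAM J. Appl. Math.}, 44:183--189, 1984.

\bibitem{AttouchWets}
H.~Attouch and R.~J.-B. Wets.
Quantitative stability of variational systems: I. The epigraphical distance.
\emph{Trans. Amer. Math. Soc.}, 328:695--729, 1991.

\bibitem{Aurenhammer}
F.~Aurenhammer.
Power diagrams: properties, algorithms and applications.
\emph{SIAM J. Comput.}, 16:78--96, 1987.

\bibitem{Day}
M.~M. Day.
Some characterizations of inner-product spaces.
\emph{Trans. Amer. Math. Soc.}, 62:320--337, 1947.

\bibitem{FKR}
E.~A. Feinberg, P.~O. Kasyanov, and J.~O. Royset.
Epi-convergence of expectation functions under varying measures and integrands.
\emph{J. Convex Anal.}, 30:917--936, 2023.

\bibitem{GrafLuschgy}
S.~Graf and H.~Luschgy.
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730, Springer, 2000.

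\bibitem{HeMartiniWu}
C.~He, H.~Martini, and S.~Wu.
On bisectors for convex distance functions.
\emph{Extracta Math.}, 28:57--76, 2013.

\bibitem{JvN}
P.~Jordan and J.~von Neumann.
On inner products in linear, metric spaces.
\emph{Ann. of Math.}, 36:719--723, 1935.

\bibitem{Levrard}
C.~Levrard.
Quantization/clustering: when and why does \(k\)-means work?
arXiv:1801.03742, 2018.

\bibitem{LiuPages}
Y.~Liu and G.~Pag\`es.
Convergence rate of optimal quantization and application to the clustering
performance of the empirical measure.
\emph{J. Mach. Learn. Res.}, 21(86):1--36, 2020.

\bibitem{Lloyd}
S.~P. Lloyd.
Least squares quantization in PCM.
\emph{IEEE Trans. Inform. Theory}, 28:129--137, 1982.

\bibitem{MHK}
D.~McAllester, T.~Hazan, and J.~Keshet.
Direct loss minimization for structured prediction.
In \emph{Advances in Neural Information Processing Systems 23},
pages 1594--1602, 2010.

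\bibitem{NPlogconcave}
M.-A. Nistor and I.~Popescu.
A property of log-concave and weakly-symmetric distributions for two step
approximations of random variables.
arXiv:2603.12767, 2026.

\bibitem{NPonecut}
M.-A. Nistor and I.~Popescu.
One-cut risk profiles under quadratic loss: discrete convexity, continuous
limits, and higher dimensions.
arXiv:2609.05357, 2026.

\bibitem{NP}
M.-A. Nistor and I.~Popescu.
Two-regime risk summaries under convex loss: stability and computation.
arXiv:2610.08821, 2026.

\bibitem{Pollard}
D.~Pollard.
Strong consistency of \(k\)-means clustering.
\emph{Ann. Statist.}, 9:135--140, 1981.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}.
Springer, 1998.

\bibitem{Strassen}
V.~Strassen.
The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{Thorpe}
M.~Thorpe, F.~Theil, A.~M. Johansen, and N.~Cade.
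Convergence of the \(k\)-means minimization problem using
\(\Gamma\)-convergence.
arXiv:1501.01320, 2015.

\bibitem{TianRoyset}
L.~Tian and J.~O. Royset.
Approximating Rockafellians mitigate distributional perturbations:
discontinuous integrands and chance-constrained applications.
arXiv:2507.15801, 2025.

\end{thebibliography}
\endgroup

\end{document}
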